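# A SHORT PROOF OF THE RAZANI–YAZDI CONVERGENCE THEOREM FOR NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Razani and Yazdi (2012) proved strong convergence of a two-step viscosity iteration for a sequence of nonexpansive mappings in a Hilbert space. We give a short, self-contained proof by averaging the iterates with weights that the iteration itself supplies. No estimate of $\|x_{n+1}-x_n\|$ is needed. As a by-product, their summability condition on the mappings can be replaced by pointwise convergence, the other hypotheses being kept.

**KEYWORDS:** Fixed point; Nonexpansive mapping; Viscosity approximation; Variational inequality; Weighted mean.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, and we exclude the trivial case $H=\{0\}$. A mapping $F:H\to H$ is $k$-Lipschitzian if $\|Fx-Fy\|\le k\|x-y\|$ for all $x,y\in H$, and $\eta$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$. Nonexpansive means $1$-Lipschitzian, and a contraction with coefficient $\alpha\in(0,1)$ is an $\alpha$-Lipschitzian mapping. We write $Fix(S)=\{x\in H:Sx=x\}$.

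To approximate a fixed point of a nonexpansive mapping $S$, Moudafi [10] used a contraction $f$ and the scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n. \tag{1.1}$$

For constant $f$ this is the iteration of Halpern [8]. Extending a theorem of Wittmann [15], Xu [16] showed that (1.1) converges strongly if $Fix(S)\ne\emptyset$ and $\{\alpha_n\}\subset(0,1)$ satisfies

$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad\text{and either }\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty\text{ or }\frac{\alpha_n}{\alpha_{n+1}}\to1. \tag{1.2}$$

Building on Yamada [17] and on Marino and Xu [9], Tian [14] obtained the corresponding result for

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)Sx_n, \tag{1.3}$$

where $F$ is Lipschitzian and strongly monotone and $\mu,\gamma$ satisfy (2.1) below.

Razani and Yazdi [11, Theorem 3.1] added a relaxation step to (1.3) and replaced $S$ by a sequence $\{S_n\}$. Among their hypotheses is the condition of Aoyama, Kimura, Takahashi and Toyoda [3]:

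$$\sum_{n=1}^\infty\sup_{z\in K}\|S_{n+1}z-S_nz\|<\infty\quad\text{for every bounded }K\subset H. \tag{1.4}$$

Their proof follows the same route as [3, 14, 16]. One proves $\|x_{n+1}-x_n\|\to0$, deduces $\|x_n-Sx_n\|\to0$, and uses this to control the linear term in a recursive inequality for the distance to the solution. The first two stages take most of the computation, and they are where (1.4) is used. Suzuki [13] and Aoyama and Kimura [2] gave short reductions of viscosity and hybrid steepest descent schemes to Halpern's iteration. These reductions take the convergence of Halpern's iteration as an input, so they move the two stages into the theorem being quoted.

In this paper both stages are removed. Once the recursive inequality is summed, its linear term involves only a weighted mean of the iterates. It therefore suffices to show that the weak cluster points of these means are fixed points, and this follows from a telescoping sum.

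The telescoping argument is that of Baillon's nonlinear ergodic theorem [5], which Brézis and Browder [6] extended to general weights. Versions for pointwise convergent sequences of mappings appear in [1, 4]. Shioji and Takahashi [12] used Banach limits, a related form of averaging, for Halpern's iteration, together with $\|x_{n+1}-x_n\|\to0$. Our contribution is to apply the ergodic argument with the weights of the recursion itself, which makes that estimate unnecessary.

## 2. PRELIMINARIES

Besides Banach's contraction principle, we use the following textbook facts. A bounded sequence in $H$ has a weakly convergent subsequence. The fixed point set of a nonexpansive mapping of $H$ is closed and convex. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $q=P_Cx$ exactly when $q\in C$ and $\langle x-q,z-q\rangle\le0$ for all $z\in C$.

Two elementary lemmas are needed. The first is the usual contraction estimate (cf. [14, 17]).

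**Lemma 2.1.** *Let $f$ be a contraction on $H$ with coefficient $\alpha$, and let $F$ be $k$-Lipschitzian and $\eta$-strongly monotone, with $k,\eta>0$. Suppose*

$$0<\mu<2\eta/k^2,\qquad \tau=\mu\Big(\eta-\frac{\mu k^2}{2}\Big),\qquad 0<\gamma<\tau/\alpha, \tag{2.1}$$

*and put $c=\tau-\gamma\alpha$. Then $0<c<\tau\le\frac12$. Moreover, $s\gamma f+(I-s\mu F)U$ is $(1-cs)$-Lipschitzian for every $s\in[0,1]$ and every nonexpansive $U:H\to H$.*

*Proof.* Expanding the square and using $s^2\le s$ gives

$$\|(I-s\mu F)x-(I-s\mu F)y\|^2\le(1-2s\mu\eta+s^2\mu^2k^2)\|x-y\|^2\le(1-2s\tau)\|x-y\|^2.$$

The case $s=1$ shows that $\tau\le\frac12$. Since $1-2s\tau\le(1-s\tau)^2$, the mapping $(I-s\mu F)U$ is $(1-s\tau)$-Lipschitzian. The term $s\gamma f$ adds at most $s\gamma\alpha$ to this constant. □

The second lemma concerns the weights that arise when a recursion $a_{n+1}\le(1-t_n)a_n+t_nv_n$ is summed (see, e.g., [7, Lemma A.1] for this standard device).

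**Lemma 2.2.** *Let $\{t_n\}\subset[0,1)$ satisfy (1.2) in place of $\{\alpha_n\}$. Put $W_0=1$ and*

$$W_n=\frac{W_{n-1}}{1-t_n},\qquad w_n=t_nW_n=W_n-W_{n-1},\qquad M_n(v_j)=\frac1{W_n}\sum_{j=1}^nw_jv_j,$$

*where $\{v_j\}$ is a sequence of numbers or of vectors. Then $W_n\uparrow\infty$, and*

(I) *if $v_j\to v$, then $M_n(v_j)\to v$;*

(II) *if $\{d_j\}\subset\mathbb R$ is bounded, then $M_n(d_j-d_{j+1})\to0$.*

*Proof.* We have $W_n=1+\sum_{j\le n}w_j\ge1+\sum_{j\le n}t_j\to\infty$. So the nonnegative weights $w_j/W_n$ tend to $0$ for each fixed $j$, while their sum $1-1/W_n$ tends to $1$. This gives (I).

For (II), put $t_0=w_0=0$. Then $w_j-w_{j-1}=t_{j-1}w_j+(t_j-t_{j-1})W_j$, and summation by parts yields

$$M_n(d_j-d_{j+1})=-t_nd_{n+1}+M_n(t_{j-1}d_j)+\sum_{j=1}^n\frac{W_j}{W_n}(t_j-t_{j-1})d_j.$$

The first two terms tend to $0$, by $t_n\to0$ and (I). If $\sum|t_j-t_{j-1}|<\infty$, the last sum tends to $0$ by dominated convergence, since $W_j/W_n\le1$ and $W_n\to\infty$. If $t_{j-1}/t_j\to1$, its $j$th term equals $\frac{w_j}{W_n}(1-t_{j-1}/t_j)d_j$ for all but finitely many $j$, so it tends to $0$ by (I). □

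## 3. MAIN RESULTS

The following theorem contains [11, Theorem 3.1], which is recovered in Corollary 3.2.

**Theorem 3.1.** *Let $f,F,\mu,\gamma$ be as in Lemma 2.1. Let $S_n:H\to H$ be nonexpansive mappings such that $Sz=\lim_{n\to\infty}S_nz$ exists for every $z\in H$ and*

$$Fix(S)=\bigcap_{n=1}^\infty Fix(S_n)\ne\emptyset.$$

*Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, where $\{\alpha_n\}$ satisfies (1.2) and $\beta_n\to\beta<1$. For $x_1\in H$ define*

$$\begin{cases}y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n,\quad n\ge1.\end{cases} \tag{3.1}$$

*Then $\{x_n\}$ converges strongly to the unique $q\in Fix(S)$ such that*

$$\langle(\mu F-\gamma f)q,q-z\rangle\le0\quad\text{for all }z\in Fix(S). \tag{3.2}$$

*Proof.* The pointwise limit $S$ is nonexpansive, so $Fix(S)$ is closed and convex. The solutions of (3.2) are the fixed points of $P_{Fix(S)}(\gamma f+I-\mu F)$, which is a contraction by Lemma 2.1. Hence $q$ exists and is unique. Put

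$$t_n=c\alpha_n,\qquad u=\frac{\gamma f(q)-\mu Fq}{c},\qquad \bar y_n=M_n(y_j),$$

with $c$ from Lemma 2.1 and $M_n$ from Lemma 2.2.

**Step 1.** *The sequences $\{x_n\}$, $\{y_n\}$ and $\{\bar y_n\}$ are bounded, and*

$$\|x_{n+1}-q\|^2\le2\langle u,\bar y_n-q\rangle+o(1). \tag{3.3}$$

The mapping $\alpha_n\gamma f+(I-\alpha_n\mu F)S_n$ sends $x_n$ to $y_n$ and $q$ to $q+t_nu$. The nonexpansive mapping $R_n=(1-\beta_n)I+\beta_nS_n$ sends $y_n$ to $x_{n+1}$ and fixes $q$. So, by Lemma 2.1,

$$\|y_n-q-t_nu\|\le(1-t_n)\|x_n-q\|,\qquad\|x_{n+1}-q\|\le\|y_n-q\|. \tag{3.4}$$

By induction, $\|x_n-q\|$ and $\|y_n-q\|$ are at most $\max\{\|x_1-q\|,\|u\|\}$. Hence $\{\bar y_n\}$ is bounded too. Squaring (3.4) gives

$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2\le(1-t_n)\|x_n-q\|^2+2t_n\langle u,y_n-q\rangle. \tag{3.5}$$

Multiply by $W_n$ and sum, using $(1-t_n)W_n=W_{n-1}$:

$$W_n\|x_{n+1}-q\|^2\le\|x_1-q\|^2+2\sum_{j=1}^nw_j\langle u,y_j-q\rangle.$$

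Division by $W_n$ gives (3.3).

**Step 2.** *Every weak cluster point $z$ of $\{\bar y_n\}$ belongs to $Fix(S)$.*

Put $R=(1-\beta)I+\beta S$ and $z'=SRz$. Pointwise convergence gives

$$\|S_{j+1}R_jz-z'\|\le\|R_jz-Rz\|+\|S_{j+1}Rz-SRz\|\to0.$$

The sequences $\{x_j\}$ and $\{S_jx_j\}$ are bounded, as $\|S_jx_j-q\|\le\|x_j-q\|$. Therefore

$$y_{j+1}-S_{j+1}R_jy_j=\alpha_{j+1}\big(\gamma f(x_{j+1})-\mu FS_{j+1}x_{j+1}\big)\to0.$$

Since $S_{j+1}R_j$ is nonexpansive, these two limits imply $\|y_{j+1}-z'\|\le\|y_j-z\|+o(1)$. Thus the bounded sequence $d_j=\|y_j-z'\|^2$ satisfies $d_{j+1}\le\|y_j-z\|^2+\varepsilon_j$ with $\varepsilon_j\to0$, and so

$$\|z-z'\|^2+2\langle y_j-z,z-z'\rangle=d_j-\|y_j-z\|^2\le d_j-d_{j+1}+\varepsilon_j. \tag{3.6}$$

Apply $M_n$ to (3.6). By Lemma 2.2,

$$\|z-z'\|^2+2\langle\bar y_n-z,z-z'\rangle\le o(1).$$

Passing to a subsequence along which $\bar y_n$ converges weakly to $z$, we get $z=z'=SRz$. Consequently

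$$\|z-Sz\|=\|SRz-Sz\|\le\|Rz-z\|=\beta\|z-Sz\|,$$

and $\beta<1$ forces $Sz=z$.

**Step 3.** *$x_n\to q$.*

Choose a subsequence of $\{\bar y_n\}$ that realizes $\limsup_n\langle u,\bar y_n-q\rangle$ and converges weakly to some $z$. By Step 2, $z\in Fix(S)$. Hence (3.3) and (3.2) give

$$\limsup_{n\to\infty}\|x_{n+1}-q\|^2\le2\langle u,z-q\rangle\le0.\qquad\square$$

**Corollary 3.2** (Razani and Yazdi [11, Theorem 3.1]). *The conclusion of Theorem 3.1 holds if pointwise convergence of $\{S_n\}$ is replaced by (1.4), and the condition $\beta_n\to\beta<1$ is replaced by either of the following:*

(I) *$\beta_n\to0$;*

(II) *$\{\beta_n\}\subset[0,b)$ for some $b\in(0,1)$, and $\sum_{n=1}^\infty|\beta_{n+1}-\beta_n|<\infty$.*

*Proof.* Taking $K=\{z\}$ in (1.4) shows that $\{S_nz\}$ is a Cauchy sequence. In both (I) and (II), $\{\beta_n\}$ converges to a limit smaller than $1$. □

The condition on $\{\beta_n\}$ in [11] can also be read as requiring $\sum|\beta_{n+1}-\beta_n|<\infty$ in case (I), and the proof there uses this sum in both cases. Corollary 3.2 covers both readings. The further hypothesis $\tau<1$ of [11] holds automatically, by Lemma 2.1.

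The choice $S_n=S$ and $\beta_n=0$ gives Tian's theorem.

**Corollary 3.3** (Tian [14]). *Let $f,F,\mu,\gamma$ be as in Lemma 2.1, let $S:H\to H$ be nonexpansive with $Fix(S)\neq\emptyset$, and let $\{\alpha_n\}\subset[0,1]$ satisfy (1.2). Then every sequence generated by (1.3) converges strongly to the solution of (3.2).*

**Remark 3.4.** The proof above never establishes $\|x_{n+1}-x_n\|\to0$, $\|x_n-y_n\|\to0$ or $\|x_n-Sx_n\|\to0$ as intermediate results. These are Steps 2, 3 and 4 of [11]. Nor does it invoke the three results imported there: the lemma on recursive inequalities with summable errors, the demiclosedness principle, and the uniform convergence lemma [11, Lemmas 2.2–2.4]. No ergodic theorem is quoted either, since the part of Baillon's argument that we need is (3.6).

The hypothesis on $\{S_n\}$ is strictly weaker than (1.4). For example, let $\{e_n\}$ be the standard basis of $\ell^2$ and $S_nx=-x+\langle x,e_n\rangle e_n$. These nonexpansive mappings converge pointwise to $S=-I$, and $Fix(S_n)=Fix(S)=\{0\}$. So Theorem 3.1 applies. However, $\|S_{n+1}e_n-S_ne_n\|=1$ for all $n$, so (1.4) fails.

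**Remark 3.5.** With a few more lines, the condition $\beta_n\to\beta<1$ in Theorem 3.1 can be weakened to $\limsup_n\beta_n<1$.

*Proof.* Only Step 2 changes. Choose $b<1$ with $\beta_j\le b$ for large $j$, and put $\rho_j=\|x_{j+1}-y_j\|=\beta_j\|S_jy_j-y_j\|$. The identity

$$\|x_{j+1}-q\|^2=(1-\beta_j)\|y_j-q\|^2+\beta_j\|S_jy_j-q\|^2-\beta_j(1-\beta_j)\|S_jy_j-y_j\|^2$$

and (3.5) give, for large $j$,

$$(1-b)\rho_j^2\le\|y_j-q\|^2-\|x_{j+1}-q\|^2\le\|x_j-q\|^2-\|x_{j+1}-q\|^2+o(1).$$

By Lemma 2.2, $M_n(\rho_j^2)\to0$, so $M_n(\rho_j)\to0$ by the Cauchy–Schwarz inequality. Now take $z'=Sz$. Since $y_{j+1}-S_{j+1}x_{j+1}\to0$ and $S_{j+1}z\to z'$,

$$\|y_{j+1}-z'\|\le\|x_{j+1}-z\|+o(1)\le\|y_j-z\|+\rho_j+o(1).$$

By boundedness, (3.6) holds with $\varepsilon_j=L\rho_j+o(1)$ for some constant $L$. We still have $M_n(\varepsilon_j)\to0$, so $z=z'=Sz$ as before. □

## References

1. M. Akatsuka, K. Aoyama, W. Takahashi, Mean ergodic theorems for a sequence of nonexpansive mappings in Hilbert spaces, Sci. Math. Jpn. 68 (2008), 233–239.
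2. K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.
3. K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007), 2350–2360.
4. K. Aoyama, F. Kohsaka, Uniform mean convergence theorems for hybrid mappings in Hilbert spaces, Fixed Point Theory Appl. 2012, Article 193.
5. J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), A1511–A1514.
6. H. Brézis, F.E. Browder, Nonlinear ergodic theorems, Bull. Amer. Math. Soc. 82 (1976), 959–961.
7. V. Colao, K.R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906.
8. B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.
9. G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.
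10. A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.
11. A. Razani, M. Yazdi, A new iterative method for nonexpansive mappings in Hilbert spaces, J. Nonlinear Anal. Optim. 3 (2012), no. 1, 85–92.
12. N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.
13. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.
14. M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, Nonlinear Anal. 73 (2010), 689–694.
15. R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486–491.
16. H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
17. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473–504.
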